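# Manipulability of Tests Based on Long-Range Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Sandroni (2008) showed that an uninformed expert can pass any future-independent test with almost the probability that the test guarantees to an informed one. We determine what changes when the tester may also request *outlooks*. An outlook lists the probability of each outcome in every future period, given only the data observed so far.

We consider deterministic tests that question the expert as the data arrive, reject in finite time, and reject a truthful informed expert with probability at most $\varepsilon$. With two outcomes and at most $r$ requests, the worst-case rejection probability that such tests can force on an uninformed expert has supremum exactly $\min\{1,W_r\varepsilon\}$, where $W_0,W_1,\ldots$ are the Fibonacci numbers $1,1,2,3,5,8,\ldots$. Thus one outlook is worthless, and seven are necessary and sufficient for a nonmanipulable test at the 5% level. Such a test never asks for a prediction contingent on unobserved data. Outlooks on finitely many dates fixed in advance are worthless, even if the expert must deliver an entire theory.

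## 1. Introduction

A forecaster who knows how he will be evaluated may be able to pass without knowing anything about what he forecasts. Olszewski and Sandroni (2008) proved a general result of this kind. A tester, Alice, receives a theory from a purported expert, Bob. Her test is *future-independent* if a rejection today depends only on the data and on the theory's predictions up to today. If such a test rarely rejects a true theory, then Bob can randomize over theories so that he is rarely rejected on any given data sequence.

Nonmanipulable tests exist when Alice can use Bob's entire theory. But this is a great deal to ask. A theory specifies the odds of rain next March for every possible record of the weather between now and then.

Forecasters usually publish something between next period's forecast and an entire theory. They give the odds of rain tomorrow, the odds of rain the day after, and so on, and they later revise these numbers. We call such a list, extended over all future periods, an *outlook*. Each entry concerns a single period and is conditioned only on data that have already been observed.

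Outlooks fall outside the impossibility theorem because they reach arbitrarily far ahead. They also omit the joint probabilities on which the known nonmanipulable tests rely. We show that they are enough to defeat an uninformed expert, and we find the exact value of each additional one.

Suppose that there are two outcomes and that Bob answers questions as the data arrive. Alice hears his next-period forecast in every period. She may also request $r$ outlooks, at times chosen by a deterministic rule that Bob knows. She must reject a truthful informed expert with probability at most $\varepsilon$. We prove that an uninformed Bob can hold his worst-case rejection probability arbitrarily close to $W_r\varepsilon$, where

| outlooks $r$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| multiplier $W_r$ | 1 | 1 | 2 | 3 | 5 | 8 | 13 | 21 |

We also construct tests showing that no smaller multiplier works. Once $W_r\varepsilon>1$, our test is nonmanipulable: however Bob randomizes, he is almost certainly rejected on some data sequence.

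Alice's power comes from comparing an outlook with a revision requested at the right moment. A single outlook gives her nothing. Neither does any finite number of outlooks on dates fixed in advance. The latter result holds in the original model of Olszewski and Sandroni and extends their theorem.

Section 2 discusses earlier work. Sections 3 and 4 set out the model. Section 5 states the main results, and section 6 treats outlooks on fixed dates. Section 7 concludes. The proofs are in section 8.

## 2. Related literature

### 2.1. Testing strategic experts

Foster and Vohra (1998) showed that calibration can be achieved without knowledge of the process. Sandroni (2003), Vovk and Shafer (2005), Olszewski and Sandroni (2008) and Shmaya (2008) extended this to large classes of tests. The closest work to ours is Olszewski and Sandroni (2008), henceforth OS. Their theorem allows a test to look a finite, prespecified distance ahead. In their section 5.4 they ask how predictions about the distant future ought to be used. We answer this question for unconditional predictions about single periods. Our lemma 1 is their compactness and minimax argument, in a slightly more general form.

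Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct nonmanipulable tests of entire theories. The latter test exploits data that follow a fixed path for a long time and then leave it. We use the same kind of data. Their test, however, needs the probability that the path will ever be left, which an outlook does not report.

Other positive results restrict the permissible theories (Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010), Sandroni and Shmaya (2013), Pomatto (2021)) or the expert's computing power (Fortnow and Vohra (2009), Hu and Shmaya (2013)). We restrict neither.

Pomatto, Al-Najjar and Sandroni (2014) use finitely additive probabilities in a minimax argument for manipulability. Such probabilities also appear in our proofs, but only as a tool. All our theories are countably additive.

### 2.2. Forecasts at several horizons

Nordhaus (1987) and Patton and Timmermann (2012) test forecasts through restrictions that the law of iterated expectations places on their revisions. Vovk (2023) tests revisions by betting against them. Our test rests on the same law. The question here is different, namely whether a strategic expert with no information can pass. We are not aware of an earlier answer for tests based on outlooks.

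## 3. Basic Set-Up

In each period $t=0,1,\ldots$ an outcome $\omega_t$ is observed. It belongs to a finite set $A$ with $d\ge2$ elements. Let $\Omega=A^\infty$ be the set of paths. A history $s\in A^t$ lists the outcomes before period $t$. We write $|s|=t$ for its length and $C(s)$ for the set of paths that extend it.

A *theory* $f$ assigns to each history $s$ a prediction $f(s)\in\Delta(A)$ for the next outcome. It determines a probability measure $P^f$ on $\Omega$. Let $P^f_s$ be the law of the path that begins with $s$ and then evolves according to $f$.

An *outlook* in period $t$ is a sequence $(p_k)_{k\ge t}$ of elements of $\Delta(A)$. Its first entry $p_t$ is called the *forecast*. The outlook of the theory $f$ at $s\in A^t$ is
$$p_k(a)=P^f_s(\omega_k=a),\qquad k\ge t,\quad a\in A.$$

At the start of each period Alice has a *record*, consisting of Bob's earlier reports and the earlier outcomes. She either rejects Bob, asks for a forecast, or requests an outlook. Rejection is final. Otherwise Bob answers and the outcome is observed.

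**Definition 1.** *An outlook test is a function that assigns one of these three actions to each record. It is an $r$-test if it never requests more than $r$ outlooks, whatever the reports and outcomes.*

A *script* $\sigma$ for Bob assigns an outlook $\sigma(s)$ to each history $s$. He reports all of $\sigma(s)$ or just its first entry, as Alice requires. Since the test is deterministic, scripts cover all his pure strategies. Let $T(\sigma)$ be the set of paths on which the test $T$ eventually rejects $\sigma$. This is an open set.

An informed expert knows the true theory $f$ and reports its outlooks. We write $T(f)$ for the resulting rejection set. An uninformed expert may use any script.

### 3.1. Example

Let $A=\{0,1\}$ and fix a small $\eta>0$. Alice requests an outlook in period 0.

If it assigns probability at most $1/2$ to outcome 0 in some period, she takes the first such period and rejects Bob if 0 occurs then.

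Otherwise, Bob has said that outcome 1 has probability below $1/2$ in every period. Alice waits for the first 1 and requests a second outlook. She picks a period in which the revised probability of 1 is within $\eta$ of its infimum. She rejects Bob if 1 occurs in that period.

An informed expert is rejected with probability at most $1/2+\eta$. This is clear in the first case. In the second, it holds because his revised probabilities must, on average, respect his original ones.

Now take the path consisting of $n$ zeros followed by ones forever. Every script is rejected on this path for all large $n$. So, however Bob randomizes, a large $n$ makes rejection almost certain. Two outlooks have nearly doubled his risk relative to that of an informed expert.

## 4. Properties of Outlook Tests

**Definition 2.** *A test $T$ has level $\varepsilon$ if $P^f(T(f))\le\varepsilon$ for every theory $f$.*

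A *generator* $\zeta$ is a random script. Its *risk* on the path $\omega$ is
$$\zeta_T(\omega)=\zeta\{\sigma:\omega\in T(\sigma)\}.$$

We consider only generators for which these events are measurable. A generator is *simple* if $\sigma(s)$ takes finitely many values for each history $s$. Measurability is automatic if the generator is simple or the test is Borel. The generators in proposition 2 are simple, and the tests in proposition 1 are Borel.

**Definition 3.** *A test $T$ can be ignorantly passed with probability $1-\alpha$ if some generator satisfies $\zeta_T(\omega)\le\alpha$ for all $\omega$. It is nonmanipulable if every generator satisfies $\sup_\omega\zeta_T(\omega)=1$.*

## 5. Main Results

Define
$$W_{-1}=0,\qquad W_0=1,\qquad W_r=W_{r-1}+(d-1)W_{r-2}\quad(r\ge1).\tag{5.1}$$
Thus $W_1=1$ and $W_2=d$. For $d=2$ these are the Fibonacci numbers.

**Proposition 1.** *Fix $r\ge0$, $\varepsilon\in(0,1]$, $\delta>0$, and an infinite set $D$ of periods. There is an $r$-test $T$ of level $\varepsilon$, requesting outlooks only in periods from $D$, such that every generator satisfies*
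$$\sup_{\omega}\zeta_T(\omega)\ge\min\{1,W_r\varepsilon\}-\delta.$$
*If $W_r\varepsilon>1$, the test can be chosen to be nonmanipulable.*

**Proposition 2.** *Fix $r\ge0$, $\varepsilon\in[0,1]$ and $\delta>0$. Every $r$-test of level $\varepsilon$ can be ignorantly passed with probability $1-W_r\varepsilon-\delta$.*

Together, the propositions give
$$\sup_{T}\ \inf_{\zeta}\ \sup_{\omega}\ \zeta_T(\omega)=\min\{1,W_r\varepsilon\},$$
where $T$ ranges over the $r$-tests of level $\varepsilon$.

A nonmanipulable $r$-test of level $\varepsilon$ therefore exists if $W_r>1/\varepsilon$ and does not exist if $W_r<1/\varepsilon$. With two outcomes, the number of outlooks needed is $\log_\varphi(1/\varepsilon)+O(1)$, where $\varphi$ is the golden ratio. At the 5% level seven outlooks suffice, whereas against six Bob can pass with probability arbitrarily close to $0.35$.

### 5.1. Screening contracts

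OS interpret a test as a contract. Bob receives a reward $y$, loses $M$ if he is rejected, and does not discount. If uninformed, he evaluates a generator by its worst case.

When $r\le1$, their negative conclusion survives. If every informed expert accepts the reward $y$, then the test has level $y/M$. By proposition 2, the uninformed expert accepts any larger reward.

When $r=2$, it fails. For any $y/M\in(1/d,1)$, proposition 1 gives a contract that every informed expert strictly prefers to accept and the uninformed expert strictly prefers to refuse. So two is the smallest number of outlooks that permits strict screening.

### 5.2. Remarks on the assumptions

#### 5.2.1. Outlooks have an unbounded horizon

Our test inspects infinitely many entries of an outlook. If outlooks stopped at a finite horizon depending only on the current date, the theorem of OS would apply (see their section 5.2.2). As in their model, there is also no bound on how long Alice may wait.

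#### 5.2.2. Bob answers as the data arrive

In proposition 2, Bob's answers on different paths need not come from one theory. Alice sees only one path. She may apply to it any consistency check that is compatible with level $\varepsilon$.

Proposition 1 holds against all scripts, and hence also when Bob must deliver a theory at the outset. Its bound on the level uses only iterated expectations. It therefore remains valid for an informed expert who receives private signals over time.

#### 5.2.3. The informed expert is truthful

This assumption is needed even without outlooks. Section 5.2.1 of the April 2008 version of OS states that it suffices for the informed expert to have *some* report that is likely to pass. Read literally, that statement is too strong.

To see this, let $A=\{0,1\}$, and let $x$ be the announced probability of 1 in period 0. Put $n=\lfloor1/x\rfloor$, with $n=0$ if $x=0$. Reject if the first 1 occurs after period $n$. This test is future-independent. Under any process, a small enough $x>0$ passes with probability at least $1-\varepsilon$. Yet every generator is almost certainly rejected when the first 1 comes late enough.

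### 5.3. Intuition

Take two outcomes, and suppose that the data are in a long run of zeros. Suppose, for simplicity, that Bob's outlook gives probability $\theta$ to zero in every period. Alice has two options.

She can check that the run continues. This isolates an event of probability $\theta$ and uses one outlook. Or she can wait for a run of ones and proceed as in the example. This isolates an event of probability at most about $1-\theta$ and uses two outlooks. Either way, she then starts again with the remaining requests. Her multiplier is
$$\min_\theta\max\left\{\frac{W_{r-1}}{\theta},\frac{W_{r-2}}{1-\theta}\right\}=W_{r-1}+W_{r-2}.$$

The harder result is that no other test does better. Suppose that Bob cannot hold his risk below $v$. We then construct a true theory that is rejected with probability about $v/W_r$.

The obstacle is that changing a theory changes its outlook, and the test can react to the slightest change. We therefore build the theory while keeping its outlook exactly fixed. We divide its mass into many small pieces. One piece at a time is steered to histories where the test rejects it, and afterwards it returns to the prescribed one-period distributions. This is possible because rejection takes finite time. Only one piece is out of line in any period, so a small reserve of mass can cancel the discrepancy. The same reserve serves all the pieces in turn. This is why one outlook is worthless.

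A piece that meets a second request cannot return, because its distant future is then fixed by the second outlook. The first outlook must leave room for this. The room required turns out to obey (5.1).

### 5.4. Future research

We do not know whether the multiplier $W_r$ remains correct for $r\ge2$ when Bob must deposit a theory from which Alice computes the outlooks. Nor have we treated tests that time their requests by private randomization. The proof of proposition 2 uses the Hahn–Banach theorem, and an explicit strategy for Bob would be of interest.

## 6. Outlooks on Fixed Dates

We now turn to the model of OS, in which Bob delivers a theory. A *test of theories* assigns to each $f$ a set $T(f)$ of finite histories, closed under extension, on which $f$ is rejected. We identify $T(f)$ with the set of paths that extend its members. Level and risk are defined as before.

**Definition 4.** *A test of theories is future-independent given the outlooks up to period $N$ if the following holds for every $t$. Whenever $f$ and $f'$ make the same predictions at all histories shorter than $t$, and have the same outlooks at all histories of length at most $N$, they are rejected on the same histories of length $t$.*

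Every future-independent test has this property. The definition also lets Alice use counterfactual outlooks.

**Proposition 3.** *Fix $N\ge0$ and $\delta>0$. Let $T$ be a test of theories of level $\varepsilon$ that is future-independent given the outlooks up to period $N$. Then $T$ can be ignorantly passed with probability $1-\varepsilon-\delta$ by randomizing over theories.*

An outlook test that makes no request after period $N$ induces a test of this kind. Propositions 1 and 3 therefore give a dichotomy.

**Corollary.** *Fix $\varepsilon\in(0,1)$ and a set $D$ of periods. Consider the outlook tests of level $\varepsilon$ whose requests are confined to $D$. If $D$ is finite, each of them can be ignorantly passed with probability $1-\varepsilon-\delta$, for every $\delta>0$. If $D$ is infinite, one of them is nonmanipulable. Both statements hold whether Bob randomizes over scripts or over theories.*

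## 7. Conclusion

To expose an uninformed expert, a tester need not ask what he would predict after events that have not occurred. Unconditional forecasts of single periods suffice, provided that their horizon is unbounded and she can request revisions arbitrarily late. The impossibility theorem of OS survives one outlook, or finitely many on fixed dates. It fails with two suitably timed outlooks. For deterministic tests that question the expert as the data arrive, the recursion (5.1) measures exactly how far it fails.

## 8. Proofs

For a finite measure $\mu$ on $\Omega$, write $\mu(s)=\mu(C(s))$, and let $\mu|t$ be its marginal on $A^t$. Let $\omega|t$ be the first $t$ outcomes of $\omega$. Say that $\mu$ has *full support* if $\mu(s)>0$ for every history $s$. Its conditional probabilities then define a theory, whose rejection set we denote by $T(\mu)$.

A *penalty* on a set $\Gamma\subseteq\Delta(\Omega)$ is a function $G=\sup_tG_t$ on $\Gamma\times\Omega$, where
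$$0\le G_0\le G_1\le\cdots\le1$$
and $G_t(\rho,\omega)$ depends only on $\rho|t$ and $\omega|t$. A random element $\rho$ of $\Gamma$ is *simple* if $\rho|t$ takes finitely many values for each $t$. In lemmas 1, 3 and 4, $E$ denotes expectation over such a random element.

The first lemma adapts the proof of proposition 1 in OS.

**Lemma 1.** *Let $\pi\in\Delta(A^n)$ and $\mathcal P=\{R\in\Delta(\Omega):R|n=\pi\}$. Let $G$ be a penalty on $\mathcal P$, and put*
$$e=\sup_{R\in\mathcal P}\int G(R,\omega)\,dR(\omega).$$
*For every $\eta>0$ there is a simple random element $R$ of $\mathcal P$ such that*
$$\sum_{s\in A^n}\pi(s)\sup_{\omega\in C(s)}E\,G(R,\omega)\le e+\eta.$$

**Proof:** We may assume $\eta<1$. Choose $\eta_t\in(0,1)$ with $\prod_t(1-\eta_t)\ge1-\eta$. Choose finite sets $X_t\subset\Delta(A)$ such that for every $y\in\Delta(A)$ some $y'\in X_t$ satisfies $y'\ge(1-\eta_t)y$. Any sufficiently fine grid will do.

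Let $K=\prod_{t\ge n}\prod_{s\in A^t}X_t$, a compact metrizable space. Each $x\in K$ defines a measure $R_x\in\mathcal P$ whose predictions from period $n$ on are the coordinates of $x$. For every $P\in\mathcal P$ there is an $x$ with $R_x\ge(1-\eta)P$, and hence
$$\int G(R_x,\omega)\,dP(\omega)\le e+\eta.\tag{8.1}$$

Fix $t\ge n$. Consider the zero-sum game in which Bob chooses $x$ and Nature chooses an extension of length $t$ for each $s\in A^n$. Bob pays the $\pi$-average of $G_t(R_x,\cdot)$ over these extensions. Only finitely many coordinates of $x$ matter, so the game is finite. Each mixed strategy of Nature induces $P|t$ for some $P\in\mathcal P$. By (8.1) and the minimax theorem, there is a probability $\xi_t$ on $K$ such that, for all $l\le t$,
$$\sum_s\pi(s)\max_{\omega\in C(s)}\int G_l(R_x,\omega)\,d\xi_t(x)\le e+\eta.$$

For fixed $l$, the left side is weakly continuous in $\xi_t$. A weak limit point $\xi$ of $(\xi_t)$ therefore satisfies the inequality for every $l$. Let $l\to\infty$ and use monotone convergence. The random element $R_x$, with $x$ drawn from $\xi$, is simple. ■

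**Lemma 2.** *Let $\Phi$ be a nonempty convex set of functions from $\Omega$ to $[0,1]$, and let $v=\inf_{\phi\in\Phi}\sup_\omega\phi(\omega)$. There is a finitely additive probability $Q$ on all subsets of $\Omega$ such that $\int\phi\,dQ\ge v$ for every $\phi\in\Phi$.*

**Proof:** In $\ell^\infty(\Omega)$, the set $\Phi$ is disjoint from the open convex set $U=\{\psi:\sup\psi<v\}$. So some nonzero continuous linear functional $L$ satisfies $L\phi\ge L\psi$ for all $\phi\in\Phi$ and $\psi\in U$. Since $U$ is closed under subtracting nonnegative functions, $L$ is positive. Normalize it so that $L1=1$, and take $\psi$ constant and close to $v$. ■

By Kolmogorov's extension theorem, any finitely additive probability $Q$ agrees on the sets $C(s)$ with a unique countably additive probability. We denote it by $\bar Q$. For a measure $\rho$, write
$$\rho(s;k,a)=\rho\big(C(s)\cap\{\omega_k=a\}\big).$$

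The next lemma is the key step. It moves mass one small piece at a time.

**Lemma 3.** *Fix a finitely additive probability $Q$, an integer $N\ge0$, and $\gamma>0$. Let $\Gamma$ be the set of $\rho\in\Delta(\Omega)$ such that $\rho|N=\bar Q|N$ and*
$$|\rho(s;k,a)-\bar Q(s;k,a)|\le\gamma\qquad\text{for all }s\in A^N,\ k\ge N,\ a\in A.$$
*Let $G$ be a penalty on $\Gamma$. Suppose that $\int E\,G(\rho,\omega)\,dQ(\omega)\ge v$ for every simple random element $\rho$ of $\Gamma$. Then*
$$\sup_{\rho\in\Gamma}\int G(\rho,\omega)\,d\rho(\omega)\ge v.$$

**Proof:** Fix $\eta>0$ and an integer $J\ge1/\gamma$. Say that a measure $R$ is *on target* in period $k\ge N$ if $R(s;k,a)=\bar Q(s;k,a)$ for all $s\in A^N$ and $a\in A$.

We construct periods $N=n_0<n_1<\cdots<n_J$ and probabilities $R_1,\ldots,R_J$. Writing
$$\rho_i=\frac{R_1+\cdots+R_i+(J-i)\bar Q}{J},$$
we require that:

(a) $R_i|n_{i-1}=\bar Q|n_{i-1}$;

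(b) $R_i$ is on target in every period $k\ge n_i$;

(c) $\int G_{n_i}(\rho_i,\omega)\,dR_i(\omega)>v-2\eta$.

By (a) and (b), $R_i$ can be off target only in the periods $n_{i-1}\le k<n_i$.

Suppose that the first $i-1$ steps are complete. Let $\mathcal P$ be the set of probabilities $R$ with $R|n_{i-1}=\bar Q|n_{i-1}$. For $R\in\mathcal P$ put
$$\rho(R)=\frac{R_1+\cdots+R_{i-1}+R+(J-i)\bar Q}{J}.$$
In each period at most one of the $J$ summands is off target. Hence $\rho(R)\in\Gamma$, and $G(\rho(R),\omega)$ is a penalty on $\mathcal P$.

Apply lemma 1 to this penalty. For the resulting random $R$, the element $\rho(R)$ is simple. Therefore
$$
\begin{aligned}
v&\le\int E\,G(\rho(R),\omega)\,dQ(\omega)\\
&\le\sum_{s\in A^{n_{i-1}}}\bar Q(s)\sup_{\omega\in C(s)}E\,G(\rho(R),\omega)\\
&\le\sup_{R\in\mathcal P}\int G(\rho(R),\omega)\,dR(\omega)+\eta.
\end{aligned}
$$
By monotone convergence, there are $R\in\mathcal P$ and $n_i>n_{i-1}$ such that
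$$\int G_{n_i}(\rho(R),\omega)\,dR(\omega)>v-2\eta.$$

Let $R_i|n_i=R|n_i$. Given a history of length $n_i$ that begins with $s\in A^N$, let the later outcomes under $R_i$ be independent, with laws $\bar Q(\omega_k\in\cdot\mid C(s))$. These laws may be arbitrary if $\bar Q(s)=0$. Then (a) and (b) hold. So does (c), because $\rho_i|n_i=\rho(R)|n_i$. This completes the construction.

Finally, $\rho_J\in\Gamma$, and (a) gives $\rho_J|n_i=\rho_i|n_i$ for every $i$. Thus
$$\int G(\rho_J,\omega)\,d\rho_J(\omega)\ge\frac1J\sum_{i=1}^J\int G_{n_i}(\rho_i,\omega)\,dR_i(\omega)>v-2\eta.\qquad\blacksquare$$

### 8.1. Proof of proposition 1

Identify $A$ with $\{0,\ldots,d-1\}$ and fix $\eta>0$. We first construct a nonmanipulable $r$-test of level $(1+\eta)^r/W_r$.

**The test.** It runs in stages, each with a *reference outcome* $x$. It starts in stage $r$ with $x=0$. In stages 0 and 1 it rejects at once. To *check $a$ in period $k$* is to observe $\omega_k$ and, unless $\omega_k=a$, to make no further requests and never reject.

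In stage $j\ge2$, Alice requests an outlook $p$ in the first available period $t\in D$. There are two cases.

(i) Some $k\ge t$ has $p_k(x)\le W_{j-1}/W_j$. She checks $x$ in the first such period. If the check succeeds, she moves to stage $j-1$ with the same reference outcome.

(ii) There is no such $k$. By (5.1), for every $k\ge t$ some $a\ne x$ has $p_k(a)<W_{j-2}/W_j$. So she can choose the least $a\ne x$ such that
$$\liminf_k p_k(a)\le W_{j-2}/W_j.\tag{8.2}$$
She then *waits for $a$*, that is, until the first $\tau\in D$ with $\tau>t$ and $\omega_{\tau-1}=a$. In period $\tau$ she requests an outlook $p'$. She checks $a$ in the first period $k\ge\tau$ such that
$$p'_k(a)\le\inf_{l\ge\tau}p'_l(a)+\eta W_{j-2}/W_j.$$
If the check succeeds, she moves to stage $j-2$ with reference outcome $a$.

In all other periods she asks for a forecast and ignores it. The test is Borel and makes at most $r$ requests.

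**The level.** Let Bob be informed, and condition on the history at the first request of stage $j$. In case (i), the check succeeds with probability at most $W_{j-1}/W_j$.

In case (ii), put $Y=\inf_{l\ge\tau}p'_l(a)$ if $\tau<\infty$, and $Y=0$ otherwise. For $t<n\le l$, iterated expectations give
$$\mathbb E[Y1_{\{\tau\le n\}}]\le\mathbb E[p'_l(a)1_{\{\tau\le n\}}]=\mathbb P(\tau\le n,\ \omega_l=a)\le p_l(a).$$
Take the lower limit in $l$, and then let $n\to\infty$. By (8.2), $\mathbb EY\le W_{j-2}/W_j$. So the check takes place and succeeds with probability at most $(1+\eta)W_{j-2}/W_j$.

Since $W_0=W_1=1$, induction shows that the conditional probability of rejection from stage $j$ is at most $(1+\eta)^j/W_j$.

**Nonmanipulability.** Fix a generator and $\alpha>0$. We build a history from runs numbered $i=0,1,\ldots,dr$. Run $i$ repeats the outcome $x_i=i\bmod d$. At a point of run $i$, call the test *settled* if it has rejected or is waiting for an outcome other than $x_i$. Once settled, it stays settled for the rest of that run.

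Fix a script. Suppose that $i=0$, or that the test was settled at the end of run $i-1$. We claim that it settles if run $i$ lasts long enough. This is immediate if it has rejected or is waiting for an outcome other than $x_i$. Otherwise, it is starting with reference outcome $x_i$ or is waiting for $x_i$. Every check that it makes during the run is then a check of $x_i$, and succeeds. After finitely many periods it therefore either rejects, or enters case (ii) with reference outcome $x_i$. This proves the claim.

We can thus choose the lengths of the runs one after another so that, with probability at least $1-\alpha$ under the generator, the test is settled at the end of every run. On this event, any awaited outcome arrives within $d$ runs, and the stage then drops by at least two. Hence the test has rejected by the end of run $dr$.

If $W_r\varepsilon>1$, choosing $\eta$ small completes the proof.

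**Smaller levels.** Suppose that $W_r\varepsilon\le1$. Choose $\eta$, an integer $\ell$, and a multiple $\beta\in[0,1]$ of $d^{-\ell}$ such that
$$W_r\varepsilon-\delta\le\beta\le W_r\varepsilon(1+\eta)^{-r}.$$

In each period $t<\ell$, Alice asks for a forecast and orders the outcomes from least to most likely, breaking ties by index. Let $z_t\in\{0,\ldots,d-1\}$ be the rank of the realized outcome. She starts the test above in period $\ell$ if
$$\sum_{t<\ell}z_td^{-t-1}<\beta,$$
and otherwise never rejects.

For an informed expert, the test starts with probability at most $\beta$. We show this by induction on $\ell$, the case $\ell=0$ being trivial. Write $\beta=(i+\beta')/d$, with $0\le i<d$ an integer and $\beta'\in[0,1]$. The $i$ least likely outcomes have total probability at most $i/d$, and likewise for $i+1$. So the probability of starting is at most
$$\mathbb P(z_0<i)+\beta'\,\mathbb P(z_0=i)=(1-\beta')\mathbb P(z_0<i)+\beta'\,\mathbb P(z_0<i+1)\le\beta.$$
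The combined test therefore has level $\beta(1+\eta)^r/W_r\le\varepsilon$.

For any script, the map from histories in $A^\ell$ to sequences of ranks is a bijection. The test thus starts on a fraction $\beta$ of these histories. Given a generator, some history in $A^\ell$ starts it with probability at least $\beta$. Appending runs as before gives $\sup_\omega\zeta_T(\omega)\ge\beta$. ■

### 8.2. Proof of proposition 2

For an outlook test $T$, let
$$v(T)=\inf_{\zeta\text{ simple}}\ \sup_\omega\zeta_T(\omega).$$
Finite mixtures of simple generators are simple, so their risk functions form a convex set.

A *profile* is a sequence $p=(p_k)_{k\ge0}$ of vectors in $(0,\infty)^A$ whose coordinates have the same sum $|p|$ for every $k$. A finite measure $\mu$ *has profile $p$* if $\mu(\omega_k=a)=p_k(a)$ for all $k$ and $a$. If $\mu$ has full support, its theory then has the initial outlook $p/|p|$.

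If $h$ is a record, let $T_h$ be the continuation of $T$ after $h$. We index the profiles of a continuation by calendar time.

**Lemma 4.** *Let $r\ge1$ and $\eta>0$, and let $T$ be an $r$-test that requests an outlook in period 0. There is a profile $c$ with*
$$|c|=W_r+\eta,\qquad c_k(a)\le W_{r-1}+\eta\quad\text{for all }k,a,$$
*that has the following property. For every profile $p\ge c$, some full-support measure $\mu$ with profile $p$ satisfies*
$$\mu(T(\mu))\ge v(T)-\eta.$$

**Proof:** We use induction on $r$. When $r=1$ there is no second request, and the argument below does not use the induction hypothesis.

*Step 1: the profile $c$.* Apply lemma 2 to the risk functions of simple generators. This gives $Q$ such that
$$\int\zeta_T\,dQ\ge v(T)\quad\text{for every simple }\zeta.\tag{8.3}$$
Put $m_k(a)=\bar Q(\omega_k=a)$ and $g=W_{r-1}-W_{r-2}\ge0$. Define
$$c_k(a)=g\,m_k(a)+W_{r-2}+\eta/d.$$
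Then $|c|=g+dW_{r-2}+\eta=W_r+\eta$, and $c_k(a)\le W_{r-1}+\eta$.

Fix a profile $p\ge c$. Set
$$\kappa=\frac{\eta}{2d},\qquad w=W_{r-1}+\kappa,\qquad u=W_{r-2}+\kappa,\qquad b=|p|-w.$$
Note that $w=g+u\ge1$ and $b>0$. Choose $\gamma>0$ with $g\gamma<\kappa$, and let $\Gamma$ be the set in lemma 3 with $N=0$.

For each record $h$ at which $T$ makes its second request, apply the induction hypothesis to $T_h$, with $\kappa$ in place of $\eta$. Fix the resulting profile $c^h$. Its total is $w$, and its entries are at most $u$.

*Step 2: adding the reserve.* For each $\rho\in\Gamma$ we define a product probability $q=\bigotimes_tq_t$ and the measure
$$\nu=w\rho+bq.$$
Consider the reports that give the outlook $p/|p|$ in period 0, and then the forecasts of $\nu$ until $T$ rejects or makes its second request. Let $B$ be the set of histories at which this phase ends in rejection. Let $S$ be the set at which it ends in a second request. For $s\in S$ with record $h$, write $T_s=T_h$ and $c^s=c^h$. Put
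$$S_t=\{s\in S:|s|\le t\},\qquad Z_t=\Omega\setminus\bigcup_{s\in S_t}C(s).$$

These objects are defined together, by recursion on $t$. Suppose that $q_0,\ldots,q_{t-1}$ are given and strictly positive. With $\rho|t$, they determine $\nu|t$, and hence the reports of this phase before period $t$. They therefore determine the members of $B$ and $S$ of length at most $t$, along with their records. Define $q_t$ by
$$b\,q_t(a)=p_t(a)-w\,\rho(Z_t\cap\{\omega_t=a\})-\sum_{s\in S_t}\rho(s)\,c^s_t(a).\tag{8.4}$$

The right side sums over $a$ to $|p|-w=b$. Since $w=g+u$, the two subtracted terms add up to at most
$$
\begin{aligned}
g\,\rho(\omega_t=a)+u\,\rho(Z_t)+u\,(1-\rho(Z_t))
&\le g\,m_t(a)+g\gamma+W_{r-2}+\kappa\\
&<c_t(a)\le p_t(a).
\end{aligned}
$$
So $q_t$ is a strictly positive probability vector, and the recursion continues. By induction, $q_t$ depends on $\rho$ only through $\rho|(t+1)$.

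*Step 3: choosing $\rho$.* Define
$$
G(\rho,\omega)=\begin{cases}
1&\text{if }\omega\text{ extends a member of }B,\\
v(T_s)&\text{if }\omega\text{ extends }s\in S,\\
0&\text{otherwise.}
\end{cases}
$$
Define $G_t$ in the same way, counting only histories of length at most $t$. By step 2, $G$ is a penalty on $\Gamma$.

Given a simple random element $\rho$ of $\Gamma$ and $\alpha>0$, Bob can proceed as follows. He draws $\rho$ and makes the reports of step 2. If a second request comes at the record $h$, he switches to an independent simple generator for $T_h$ whose risk is everywhere at most $v(T_h)+\alpha$. Entries of the script that are never reported are set to the uniform distribution.

Only finitely many records are possible at each history, so this generator is simple. Its risk is at most $E\,G(\rho,\omega)+\alpha$. Since $\alpha$ is arbitrary, (8.3) gives the hypothesis of lemma 3 with $v=v(T)$. Hence we can fix $\rho\in\Gamma$ such that
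$$\int G(\rho,\omega)\,d\rho(\omega)\ge v(T)-\kappa.\tag{8.5}$$

*Step 4: the measure $\mu$.* For $s\in S$ define the profile
$$p^s_k=\rho(s)\,c^s_k+b\,q(s)\,q_k,\qquad k\ge|s|.$$
Its total is $\nu(s)$. There is a measure $\mu_s$ with full support in $C(s)$ and profile $p^s$ such that
$$\mu_s(T_s(\mu_s))\ge\rho(s)\,(v(T_s)-\kappa).\tag{8.6}$$
Indeed, if $\rho(s)>0$, apply the defining property of $c^s$ to the profile $p^s/\rho(s)\ge c^s$, and multiply the resulting measure by $\rho(s)$. If $\rho(s)=0$, take the restriction of $bq$ to $C(s)$.

Obtain $\mu$ from $\nu$ by replacing its restriction to $C(s)$ with $\mu_s$, for every $s\in S$. Then $\mu$ and $\nu$ give the same mass to every history that does not properly extend a member of $S$. The measure $\mu$ has full support, and by (8.4),
$$
\begin{aligned}
\mu(\omega_k=a)&=\nu(Z_k\cap\{\omega_k=a\})+\sum_{s\in S_k}p^s_k(a)\\
&=w\,\rho(Z_k\cap\{\omega_k=a\})+\sum_{s\in S_k}\rho(s)c^s_k(a)+b\,q_k(a)\\
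&=p_k(a).
\end{aligned}
$$

So $\mu$ has profile $p$. Its truthful reports agree with those of step 2 until $B$ or $S$ is reached. After $s\in S$, they are the truthful reports of $\mu_s$. Using $\nu\ge\rho$, (8.6) and (8.5), we obtain
$$\mu(T(\mu))\ge\sum_{s\in B}\rho(s)+\sum_{s\in S}\rho(s)\,(v(T_s)-\kappa)\ge v(T)-2\kappa\ge v(T)-\eta.\qquad\blacksquare$$

**Proof of proposition 2:** Let $T$ be any $r$-test of level $\varepsilon$. For $\rho\in\Delta(\Omega)$, report the forecasts of $\rho$ until $T$ rejects or makes its *first* request. Use the uniform forecast at histories of $\rho$-probability zero. Define $B$, $S$, $T_s$ and $G$ as above, with the first request in place of the second. Then $G$ is a penalty on $\Delta(\Omega)$.

Apply lemma 1 with $n=0$, and let Bob switch to a nearly optimal simple generator at the first request, as in step 3. This gives
$$v(T)\le\sup_\rho\int G(\rho,\omega)\,d\rho(\omega).\tag{8.7}$$

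Fix $\rho$ and $\eta>0$. For each $s\in S$, lemma 4 with $p=c$ gives a measure $\mu_s$ on $C(s)$ of total mass $W_r+\eta$ such that $\mu_s(T_s(\mu_s))\ge v(T_s)-\eta$. (If $r=0$, then $S$ is empty.) Let the theory $f$ follow the forecasts of $\rho$ until some $s\in S$ is reached, and those of $\mu_s$ afterwards. Then
$$\varepsilon\ge P^f(T(f))\ge\sum_{s\in B}\rho(s)+\sum_{s\in S}\rho(s)\frac{v(T_s)-\eta}{W_r+\eta}\ge\frac{\int G(\rho,\omega)\,d\rho(\omega)-\eta}{W_r+\eta}.$$
Let $\eta\to0$. By (8.7), $v(T)\le W_r\varepsilon$. ■

### 8.3. Proof of proposition 3

Consider the random theories for which each prediction $f(s)$, and each outlook at a history of length at most $N$, takes finitely many values. By definition 4, their rejection events are measurable. Their risk functions form a convex set. Let $v$ and $Q$ be given by lemma 2 for this set. It suffices to show that $v<\varepsilon+\delta$.

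Put $b=\delta/(2d^N)$ and $\gamma=b/(2d)$, and let $\Gamma$ be as in lemma 3. For $\rho\in\Gamma$ and $s\in A^N$, let $\lambda_s$ be the probability on $C(s)$ under which the outcomes from period $N$ on are independent, with
$$\lambda_s(\omega_k=a)=\frac1d+\frac{\bar Q(s;k,a)-\rho(s;k,a)}{b}.$$
These numbers are at least $1/(2d)$. They sum to one over $a$, because $\rho(s)=\bar Q(s)$. The measure
$$\mu_\rho=\rho+b\sum_{s\in A^N}\lambda_s$$
has full support and total mass $1+\delta/2$. For $s\in A^N$ and $k\ge N$,
$$\mu_\rho(s)=\bar Q(s)+b,\qquad\mu_\rho(s;k,a)=\bar Q(s;k,a)+b/d.$$

These quantities do not depend on $\rho$. Hence the theories of all the measures $\mu_\rho$ have the same outlooks at histories of length at most $N$. Moreover, $\mu_\rho|t$ depends only on $\rho|t$. By definition 4,
$$G(\rho,\omega)=1_{\{\omega\in T(\mu_\rho)\}}$$
is a penalty on $\Gamma$.

A simple random $\rho$ yields a random theory of the kind considered above, with risk $E\,G(\rho,\omega)$. So lemma 3 applies, and
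$$v\le\sup_{\rho\in\Gamma}\rho(T(\mu_\rho))\le\sup_{\rho\in\Gamma}\mu_\rho(T(\mu_\rho))\le(1+\delta/2)\,\varepsilon<\varepsilon+\delta.\qquad\blacksquare$$
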